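# Predict Now, Decide Later: Statistical Tradeoffs Between Decision Rates, Calibration and Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amit, Reingold and Rothblum showed that a predictor over $k$ types can be trained once and later combined with any affine decision rule, giving every subgroup the right rate of positive decisions. For such rules there is no computational conflict with calibration. We determine how far these positive results can be improved when accuracy is required for just one rule, fixed in advance but not disclosed to the learner.

With $n$ examples and $N\ge 40\ln k$ groups, the optimal error in decision rates is $n^{-1/2}+\min\{1,\sqrt{k/n},\,k\sqrt N/n\}$, up to logarithmic factors. Our main result is that affine rules conflict with calibration *statistically*. With $O(\log^2k)$ groups and $n$ between $k$ and nearly $k^2$, each guarantee alone is achievable with error $\tilde O(k/n)$, but the optimal error for both is $\tilde\Theta(\sqrt{k/n})$. The slower rate is also optimal for minimizing one undisclosed two-action loss. The lower bounds are unconditional and use deterministic labels.

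## 1 Introduction

A model is often trained before anyone knows which decision it will inform. A hospital may train a predictor that gives each patient a distribution over thousands of diagnoses. Later, a clinic chooses the diagnoses that warrant a referral. Each subpopulation should then be referred at the rate that its true diagnoses call for.

Amit, Reingold and Rothblum [ARR] call this requirement *decision-accuracy*. They prove that it can be computationally incompatible with calibration when the rule is far from affine. An affine rule samples a type from the prediction and acts on that type, and for these rules a multi-calibrated predictor gives both guarantees. Their error bound loses a factor of $k$, the number of types. They note that the factor can be avoided when the rule is known during training.

It is not obvious that an unknown rule should cost anything. With a few disjoint groups, the hospital can report each group's empirical histogram of diagnoses. These histograms may be far from the truth, but their errors cancel. Any one rule, chosen independently of the sample, gets its rates right to within $O(n^{-1/2})$, however large $k$ is. We ask how much of this cancellation survives when groups overlap, and whether it survives calibration.

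**Setting.** Each individual $x$ has a type $t^*(x)\in[k]$. The learner knows a collection $\mathcal C$ of $N$ groups and receives $n$ labeled examples. It outputs a predictor $\tilde R$ that maps individuals to distributions over types. An affine rule is a vector $g\in[0,1]^k$, and it accepts $x$ with probability $p(x)=\langle g,\tilde R(x)\rangle$.

Decision-accuracy asks that $p(x)$ and $g(t^*(x))$ have nearly the same average on each group. Our notion of calibration asks the same on each set $\{p(x)>\tau\}$.

The rule is *undisclosed*: it may depend on Nature but not on the sample, and the learner does not see it. This is a weak form of reusability. Asking instead for all rules at once amounts, already for one group, to learning a distribution in total variation. That forces error $\sqrt{k/n}$ and hides the distinctions below.

### 1.1 Our contributions

**Decision-accuracy vs. the number of types.** We find the optimal error for an undisclosed rule. When $N\ge40\ln k$, error $\varepsilon$ takes
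$$\tilde\Theta\Big(\frac1{\varepsilon^2}+\frac k\varepsilon\min\Big\{\sqrt N,\frac1\varepsilon\Big\}\Big)$$
examples. The bound obtained from [ARR] is $\tilde O(k^2/\varepsilon^2)$, and standard online methods give $\tilde O(k/\varepsilon^2)$. Thus the dependence on $k$ cannot be removed. Over a wide range, the cost also grows polynomially with the number of groups.

**Decision-accuracy vs. calibration for affine rules.** On a collection of $O(\log^2k)$ groups, requiring calibration raises the optimal error from $\tilde\Theta(k/n)$ to $\tilde\Theta(\sqrt{k/n})$. Calibration alone costs only $O(n^{-1/2})$. We derive this from a stronger lower bound, for minimizing a single undisclosed loss with two actions.

**Positive results: matching the lower bounds.** A polynomial-time learner attains the $k\sqrt N/n$ rate. Known techniques give the matching bound for the two guarantees together.

| Guarantee | Rule or loss known | Rule or loss undisclosed |
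|---|---|---|
| Calibration | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| Decision-accuracy | $\tilde O(n^{-1/2})$ | $\tilde\Theta(k/n)$ |
| Both | $\tilde O(n^{-1/2})$ | $\tilde\Theta(\sqrt{k/n})$ |
| Loss minimization | $\tilde O(n^{-1/2})$ | $\tilde\Theta(\sqrt{k/n})$ |

*Table 1: Optimal errors for the worst collection of $O(\log^2k)$ groups, when $k\le n\le k^2/\operatorname{polylog}k$.*

**Implications for fairness.** The errors that grow with $k$ are systematic. Our proofs bound signed errors averaged over the training sample. A group can therefore receive the wrong approval rate even on average over many independent retrainings.

## 2 Related work

**Accuracy of decision rates.** The closest work is [ARR], which builds on multi-calibration [HKRR] and on outcome indistinguishability for rich labels [DKRRY]. Its lower bounds concern non-affine rules, or one action function that must serve two purposes. Ours concern the cases in which it gives learners.

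**The cost of calibration with multi-accuracy.** For binary labels, small expected calibration error together with multi-accuracy needs $\Omega(\varepsilon^{-5/2})$ examples [GT, LNR]. For fixed $k$, Rivkin, Okoroafor and Kim [ROK] prove a bound of $\Omega_k(\varepsilon^{-(k+2)/2})$ when calibration is tested against all proper losses. These bounds use rich families of calibration tests. We test only thresholds of one score, which is essentially free when the rule is known [OKK]. Calibration of such one-dimensional projections is studied in [GHR].

**Multi-class omniprediction.** An omnipredictor [GKRSW] must serve a whole family of losses at once. See [HTY, ROK] for the multi-class case. The lower bounds in [ROK] take the worst loss after the predictor is learned. Our loss has two actions and is fixed before the sample is drawn.

**Herding and inverse optimization.** Like conditional herding [GCMW], our learner uses later predictions to cancel earlier errors. It can also be viewed as an algorithm for online inverse linear optimization, where the optimal regret with exact feedback is the square root of the dimension [Sak]. The bounds for inexact feedback in [STBO] grow with its total suboptimality, which here can be linear in $n$. We use independence of the examples to remove that term.

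**Borrowed techniques.** Centroids of strongly log-concave measures come from Bubeck et al. [BKLLS], who also use Hadamard matrices for a lower bound. Lemma C.2 adapts the sampling argument of [SFBL]. The correlation between parities and halfspaces is used in [KKMS, GKRSW]. Pinning a predictor to a known baseline, as in Claim E.3, appears in [LNR].

## 3 Overview of results and techniques

### 3.1 Decision-accuracy vs. the number of types

*Example.* Suppose there are $k$ patient profiles, each with its own diagnosis. Any two profiles differ on a quarter of $O(\log k)$ binary attributes, and the attributes define the groups. The clinic picks an attribute and refers the diagnoses of the profiles that have it. For an unseen profile, the learner will usually predict another profile's diagnosis. That gives the wrong decision for a quarter of the clinic's possible choices, so about $k$ examples are needed.

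**Theorem 3.1** (Informal, see Theorems C.1 and D.1 and Proposition C.5). *For $N\ge40\ln k$, the optimal decision error for an undisclosed rule is*
$$\tilde\Theta\big(n^{-1/2}+\min\{1,\sqrt{k/n},\,k\sqrt N/n\}\big).$$

In particular, if $k$ is unrestricted, a small constant error takes $2^{\Omega(N)}$ examples. A known rule takes $O(\log N)$.

*Proof overview for the lower bound.* Replace each profile in the example by a block of about $N$ individuals, split at random between two types. The attribute groups force the predictor to use types from the correct block. Further groups follow the rows of a Hadamard matrix. In each block, the split has correlation about $1/\sqrt N$ with each row. The rule aligns the signs of these correlations across blocks, so they add up. A learner that has seen only a small part of each block cannot reproduce them. The blocks can have total mass about $kN/n$, which gives error $k\sqrt N/n$.

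### 3.2 Decision-accuracy vs. calibration for affine rules

*Example.* Let $x_1,x_2,x_3$ be uniform signs. Suppose the average benefit of treatment is proportional to $x_1+x_2+x_3+5x_1x_2x_3$. A predictor that reports $x_1+x_2+x_3$ is exactly right on average in each group $\{x_i=1\}$. Yet treating when its report is positive has expected benefit $(8-3\cdot4)/8=-1/2$, which is worse than treating nobody.

Group averages let the predictor ignore the interaction term, but calibration does not. If the rule is undisclosed, the predictor must account for many interactions at once.

**Theorem 3.2** (Informal, see Theorem E.1). *Let $k\le n\le k^2/\operatorname{polylog}k$. There are $O(\log^2k)$ groups on which every learner has excess loss $\tilde\Omega(\sqrt{k/n})$ for some Nature and some undisclosed two-action loss. The benchmarks are the group indicators and the constants. The same bound holds for the sum of the calibration and decision errors of an undisclosed affine rule.*

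*Proof overview for Theorem 3.2.* We construct about $n/k$ scores on the types, up to logarithmic factors. The conditional mean of each score is a small multiple of an attribute or of a parity of attributes. Small excess loss has three consequences.

1. The attribute scores must be predicted almost exactly, because a benchmark is optimal for them.
2. The predicted parity scores cannot stay near zero, because the example above would then apply.
3. Whenever a predicted parity score moves away from zero, it must tend to move in the right direction.

So the predictor correlates with every parity. An information bound shows that the sample is too small for this.

### 3.3 Positive results: matching the lower bounds

**Theorem 3.3** (Informal, see Theorem C.1). *A polynomial-time learner achieves decision error $\tilde O(n^{-1/2}+k\sqrt N/n)$ for an undisclosed rule.*

The learner passes over the sample and guesses each type before reading it. For each group and type, it tracks the true count minus the guessed count. It keeps these differences at about $\sqrt N$ by the end of the pass, far below the size of independent fluctuations.

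To do so, it predicts the type that maximizes a linear score. If the true types are nearly maximizers, there is little noise to correct. If they are far from maximizers, maximizing corrects past errors quickly. A discounted potential balances the two effects.

### 3.4 Limitations and implications

**Limitations.** The separation is asymptotic, and its logarithmic factors are large. We do not determine the joint rate for $n\ge k^2$. Our calibration notion concerns the rule's acceptance probability, and it differs from the coordinate-wise notion of [ARR]. Finally, the lower bounds apply to decisions made from the prediction alone. A deployer who retrains on the original data has a known rule.

**Implications.** [ARR] offer two ways to use a predictor: sample a type to get accurate rates, or best-respond to get low loss. When the loss is not known during training, these have different sample costs. With polylogarithmically many groups and $\varepsilon$ somewhat above $k^{-1/2}$, the first takes about $k/\varepsilon$ examples and the second about $k/\varepsilon^2$.

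## References

- [ARR] N. Amit, O. Reingold, G. N. Rothblum. Accuracy vs. accuracy: Computational tradeoffs between classification rates and utility. arXiv, 2025; NeurIPS 2026.
- [BKLLS] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999.
- [BL] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
- [Bor] C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.
- [DKRRY] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Beyond Bernoulli. ALT 2022.
- [FP] G. Farina, J. C. Perdomo. Defensive generation. arXiv:2602.21390.
- [GCMW] A. Gelfand, Y. Chen, L. van der Maaten, M. Welling. On herding and the perceptron cycling theorem. NeurIPS 2010.
- [GHKRW] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.
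- [GHR] P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT 2024.
- [GKRSW] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
- [GT] I. Gibbs, R. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
- [HKRR] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML 2018.
- [HTY] L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.
- [KKMS] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- [LNR] J. Lu, G. Noarov, A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.
- [LV] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. FOCS 2006.
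- [OKK] P. Okoroafor, R. Kleinberg, M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205.
- [Pre] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.
- [ROK] J. Rivkin, P. Okoroafor, M. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399.
- [Sak] S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.
- [SFBL] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.
- [STBO] S. Sakaue, T. Tsuchiya, H. Bao, T. Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. 2025.
- [VTS] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.

## A Appendix roadmap

Appendix B gives definitions, and Appendix C gives the learners. Appendices D and E prove the two lower bounds and can be read independently. Appendix F contains the remaining proofs.

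## B Preliminaries

The domain $\mathcal X$ is finite, and $\Delta_k$ is the set of distributions on $k\ge2$ types. A *Nature* consists of a distribution on $\mathcal X$ and a function $t^*:\mathcal X\to[k]$. A learner knows a nonempty collection $\mathcal C$ of subsets of $\mathcal X$. It receives $n$ independent examples $(x,t^*(x))$, may toss coins, and outputs $\tilde R:\mathcal X\to\Delta_k$.

We also let a predictor toss coins when it is evaluated. Only Proposition C.5 uses this freedom, and the lower bounds allow it.

**Definition B.1** (Errors). For $g\in[0,1]^k$, put $p(x)=\langle g,\tilde R(x)\rangle$. With expectations over $x$ and the predictor's coins, define
$$\mathrm{dec}(\tilde R,g)=\max_{S\in\mathcal C}\big|\mathbb E[\mathbf 1_S(x)\,(g(t^*(x))-p(x))]\big|,$$
$$\mathrm{cal}(\tilde R,g)=\sup_{\tau\in\mathbb R}\big|\mathbb E[\mathbf 1[p(x)>\tau]\,(g(t^*(x))-p(x))]\big|.$$

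For a loss $\ell:[k]\times\{0,1\}\to[0,1]$, let $\hat h(x)$ minimize the expected loss under $\tilde R(x)$, with ties resolved to $0$. The *benchmarks* are the constant $0$ and the functions $\mathbf 1_S$ for $S\in\mathcal C$. Define
$$\mathrm{reg}(\tilde R,\ell)=\max_{\text{benchmarks }h}\big(\mathbb E[\ell(t^*(x),\hat h(x))-\ell(t^*(x),h(x))]\big)_+.$$

**Definition B.2** (Undisclosed rules). A learner achieves $\mathrm{dec}\le\varepsilon$ *for an undisclosed rule* if $\mathbb E\,\mathrm{dec}(\tilde R,g)\le\varepsilon$ for every Nature and every $g$. This expectation is over the sample and the learner's coins. We use the same convention for $\mathrm{cal}$, for $\mathrm{dec}+\mathrm{cal}$, and for $\mathrm{reg}$ with an undisclosed loss.

**Remark B.3.** The decision error of [ARR] divides each group's term by the group's mass. All groups in our lower bounds have mass at least $1/4$.

Sampling a type and taking its loss-minimizing action is an affine rule $g\in\{0,1\}^k$. Its decision error is the classification error of [ARR], up to the same normalization. Every such $g$ arises from some loss, and $\mathbb E\,\mathrm{dec}$ is convex in $g$. So our rates for $\mathrm{dec}$ are also the optimal rates for classification-accuracy obtained in this way.

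**Claim B.4.** *Some learner achieves $\mathrm{cal}\le1/(2\sqrt n)$ for an undisclosed rule.*

*Proof.* Output the empirical distribution of types at every $x$. Then $\mathrm{cal}$ is the error of the sample mean of $g(t^*(x))$. ∎

The next claim is the argument of [GHKRW].

**Claim B.5.** *For $g(t)=(1+\ell(t,0)-\ell(t,1))/2$, we have $\mathrm{reg}(\tilde R,\ell)\le2\,\mathrm{dec}(\tilde R,g)+2\,\mathrm{cal}(\tilde R,g)$.*

*Proof.* Here $\hat h=\mathbf 1[p>1/2]$. Half of its excess loss over a benchmark $h$ equals
$$\mathbb E[(p-\tfrac12)(h-\hat h)]+\mathbb E[(g(t^*)-p)h]-\mathbb E[(g(t^*)-p)\hat h].$$
The three terms are at most $0$, $\mathrm{dec}$ and $\mathrm{cal}$. ∎

**Fact B.6** (Log-concave measures). *Let $u$ have density proportional to $e^{-F}$ on a $d$-dimensional convex body, where $F$ is continuous and convex. Let $v$ be linear.*

1. *The law of $v(u)$ is log-concave. If $F-\beta v^2/2$ is convex and $\beta>0$, then $\operatorname{Var}v(u)\le1/\beta$* [Pre, BL].
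2. *There are absolute constants $c_0,C_0>0$ such that every real log-concave $\delta$ with $m=\mathbb E|\delta|>0$ satisfies $\mathbb E[\delta^2e^{c_0|\delta|/m}]\le C_0m^2$* [Bor].
3. *$\mathbb EF(u)\le\min F+d$.*

Part 3 is also standard, and Appendix F recalls its proof.

## C Translating samples to accuracy of undisclosed decisions

Write $\Lambda=\ln(2nkN)$.

**Theorem C.1** (Decision-accuracy alone). *For every collection of $N$ groups, there is a learner that achieves*
$$\mathrm{dec}\le O\Big(\sqrt{\frac{\ln(2N)}n}+\frac{k\sqrt N\,\Lambda^{5/2}}n\Big)$$
*for an undisclosed rule. Given group memberships, it runs in time $\operatorname{poly}(n,k,N)$.*

**The learner.** Let $a(x)\in[-1,1]^{2N}$ list the numbers $\pm\mathbf 1_S(x)$ for $S\in\mathcal C$. Let $U=(\Delta_{2N})^k$, which has dimension $d=k(2N-1)$. For $u\in U$, put
$$u(x,t)=\langle u_t,a(x)\rangle,\qquad\Psi(u)=\sum_{t,j}u_{tj}\ln u_{tj}\in[-k\ln(2N),0].$$
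Write the examples as $(x_s,t_s)$, and let $y_s$ be the learner's guess for $t_s$. Define
$$G_s(u)=\max_yu(x_s,y)-u(x_s,t_s),\qquad v_s(u)=u(x_s,t_s)-u(x_s,y_s).$$
The function $G_s$ is convex with values in $[0,2]$. The function $v_s$ is linear, and $v_s\ge-G_s$. For fixed $u$, let $L(u)=\mathbb EG_s(u)$.

Set $\theta_s=2/(n-s+4)$ and $\lambda=c\sqrt N$, for a small absolute constant $c>0$. Starting from $V_0=\Gamma_0=0$, let
$$V_s=V_{s-1}+v_s,\qquad\Gamma_s=(1-\theta_s)\Gamma_{s-1}+G_s/16.$$
In round $s$, the learner computes the mean $u^s$ of the log-concave density
$$\pi_s\propto\exp\big(-N\Psi+\lambda V_{s-1}-\lambda(1-\theta_s)\Gamma_{s-1}\big)\quad\text{on }U.$$
It sets $h_s(x)\in\arg\max_yu^s(x,y)$ and guesses $y_s=h_s(x_s)$. Its output is $\tilde R(x)=\frac1n\sum_se_{h_s(x)}$, where $e_t$ is the point mass at $t$.

The analysis uses one uniform convergence bound, proved in Appendix F.

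**Lemma C.2.** *There is $K=O(k\sqrt N\Lambda^{3/2})$ such that every fixed $I\subseteq[n]$ satisfies*
$$\mathbb E\sup_{u\in U}\Big[\sum_{i\in I}G_i(u)-8|I|L(u)\Big]\le K.$$

*Proof of Theorem C.1.* Let $Z_s=\int_U\exp(-N\Psi+\lambda V_s-\lambda\Gamma_s)$, and let $Z_s'$ be the normalizing constant of $\pi_s$. We bound the two steps from $Z_{s-1}$ to $Z_s'$ to $Z_s$.

**Claim C.3.** $\ln(Z_s'/Z_{s-1})\le\lambda\theta_s\Gamma_{s-1}(u^s)+2d\theta_s$.

*Proof.* We have $Z_{s-1}/Z_s'=\mathbb E_{\pi_s}e^{-\lambda\theta_s\Gamma_{s-1}}$. By Jensen's inequality, the left side of the claim is at most $\lambda\theta_s\mathbb E_{\pi_s}\Gamma_{s-1}$.

Write $\pi_s\propto e^{-F}$, where $F=F_1+F_2$ and $F_1=\lambda(1-\theta_s)\Gamma_{s-1}$. The function $F_2$ is convex, so Jensen's inequality and Fact B.6(3) give
$$\mathbb E_{\pi_s}F_1-F_1(u^s)\le\mathbb E_{\pi_s}F-F(u^s)\le d.$$
Multiply by $\theta_s/(1-\theta_s)$, which is at most $2\theta_s$. ∎

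**Claim C.4.** $\ln(Z_s/Z_s')\le-\lambda G_s(u^s)$.

*Proof.* Draw $u\sim\pi_s$ and put $\delta=v_s(u)-v_s(u^s)$. This variable is log-concave with mean zero. The choice of $y_s$ gives $v_s(u^s)=-G_s(u^s)\le0$, so $\delta\ge v_s(u)\ge-G_s(u)$. Writing $\delta_-=\max\{-\delta,0\}$, we get
$$Z_s/Z_s'=\mathbb Ee^{\lambda(v_s(u)-G_s(u)/16)}\le e^{-\lambda G_s(u^s)}\,\mathbb Ee^{\lambda(\delta-\delta_-/16)}.$$
It remains to show that the last expectation is at most $1$. We may assume $m=\mathbb E|\delta|>0$.

By Cauchy–Schwarz, the second derivative of $\Psi$ in a direction $z$ is
$$\sum_{t,j}z_{tj}^2/u_{tj}\ge\sum_t\|z_t\|_1^2\ge v_s(z)^2/2.$$
Fact B.6(1) therefore gives $m\le\sqrt{2/N}$, so $\lambda m\le c\sqrt2$.

Now use $e^y\le1+y+y^2e^{|y|}/2$, together with $\mathbb E\delta_-=m/2$ and $|\delta-\delta_-/16|\le2|\delta|$. For small enough $c$, Fact B.6(2) yields
$$\mathbb Ee^{\lambda(\delta-\delta_-/16)}\le1-\lambda m/32+2C_0\lambda^2m^2\le1.\qquad∎$$

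We next show that the gain in Claim C.4 pays for the first term in Claim C.3. Write $16\,\Gamma_s=\sum_{i\le s}\omega_iG_i$, where the weights are deterministic and $0<\omega_1\le\dots\le\omega_s=1$. Their sum $w_s$ obeys $w_s=(1-\theta_s)w_{s-1}+1$. By induction $w_s\le n-s+3$, so $\theta_sw_{s-1}\le2$.

Because the weights increase to $1$, the function $16\,\Gamma_s$ is a convex combination of the suffix sums $G_i+\dots+G_s$. Lemma C.2 gives
$$\mathbb E[\theta_s\Gamma_{s-1}(u^s)]\le\frac{\theta_s}{16}\big(8w_{s-1}\mathbb EL(u^s)+K\big)\le\mathbb EL(u^s)+\theta_sK.$$
Example $s$ is independent of $u^s$, so $\mathbb EL(u^s)=\mathbb EG_s(u^s)$. Summing the two claims and using $\sum_s\theta_s=O(\Lambda)$, we obtain
$$\mathbb E\ln(Z_n/Z_0)\le O\big((d+\lambda K)\Lambda\big).$$

Let $u^*$ maximize $V_n$ on $U$. On the set $(1-\frac1n)u^*+\frac1nU$ we have $V_n\ge V_n(u^*)-4$, since $|V_n|\le2n$. Also $\Gamma_n\le1$ and $\Psi\le0$. Hence
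$$Z_n\ge n^{-d}\operatorname{vol}(U)\,e^{\lambda(V_n(u^*)-5)},\qquad Z_0\le(2N)^{Nk}\operatorname{vol}(U).$$
It follows that $\mathbb EV_n(u^*)=O(k\sqrt N\Lambda^{5/2})$.

Maximizing over each simplex separately shows that
$$V_n(u^*)=\sum_t\max_{S\in\mathcal C}\Big|\sum_s\mathbf 1_S(x_s)\big(\mathbf 1[t_s=t]-\mathbf 1[y_s=t]\big)\Big|.$$
Fix $g$ and put $X_{s,S}=\mathbf 1_S(x_s)(g(t_s)-g(y_s))$. Then $|\sum_sX_{s,S}|\le V_n(u^*)$ for every $S$. The signed error of $\tilde R$ on $S$ is $\frac1n\sum_s\mathbb E[X_{s,S}\mid\text{earlier rounds}]$. The Azuma–Hoeffding bound for the maximum of $2N$ martingales gives
$$\mathbb E\,\mathrm{dec}(\tilde R,g)\le\mathbb EV_n(u^*)/n+\sqrt{2\ln(2N)/n}.$$

For the running time, the logarithm of the unnormalized density of $\pi_s$ is concave, efficiently computable and polynomially bounded. Log-concave sampling [LV] thus estimates $u^s$ to expected $\ell_1$ error $1/n$ in polynomial time. Using the estimate makes $y_s$ miss the maximum of $u^s(x_s,\cdot)$ by some $\xi_s$ with $\mathbb E\xi_s\le2/n$. In Claim C.4 we then have $v_s(u^s)=-G_s(u^s)+\xi_s$ and $G_s(u)\ge\delta_--\xi_s$. The bound in that claim grows by at most $2\lambda\xi_s$, which adds $O(1)$ to the bound on $\mathbb EV_n(u^*)$. ∎

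The next bound combines defensive forecasting [VTS, FP] with smoothed reports, as in [ROK]. Its proof is in Appendix F.

**Proposition C.5** (Both guarantees). *For every collection of $N$ groups, some learner achieves*
$$\mathrm{dec}+\mathrm{cal}\le O\Big(\sqrt{\big(k\ln(kn)+\ln N\big)/n}\Big)$$
*for an undisclosed rule. The same bound holds for $\mathrm{reg}$. If the rule or loss is known, the bound improves to $O(\sqrt{\Lambda/n})$, and to $O(\sqrt{\ln(2N)/n})$ for $\mathrm{dec}$ alone.*

## D When overlapping groups limit accuracy of decisions

**Theorem D.1.** *Let $k\ge4$, $N\ge40\ln k$ and $n\ge1$. There is a collection of at most $N$ groups on which achieving $\mathrm{dec}\le\varepsilon$ for an undisclosed rule requires*
$$\varepsilon=\Omega\big(n^{-1/2}+\min\{1,\sqrt{k/n},\,k\sqrt N/n\}\big).$$

*Proof.* It suffices to prove the two terms separately.

For the first, take $\mathcal C=\{\mathcal X\}$ with the uniform distribution. Assign two types by independent coins of bias $\frac12\pm\frac1{8\sqrt n}$, with one unknown sign, and let $g$ accept one of the types. As $|\mathcal X|\to\infty$, the sample becomes $n$ independent flips and the true acceptance rate tends to the bias. The two laws of the flips are within total variation distance $1/2$. So the predicted rate has expected error $\Omega(n^{-1/2})$.

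For the second term, let $B=\lfloor k/2\rfloor-1\ge k/5$. Let $q$ be the largest power of two not exceeding $\min\{N/4,\max\{1,50n/B\}\}$, and put $\gamma=\min\{1/2,Bq/(100n)\}$. Then
$$\gamma/\sqrt q=\Omega\big(\min\{1,\sqrt{k/n},k\sqrt N/n\}\big).$$
We show that $\varepsilon\ge\gamma/(60\sqrt q)$.

**Nature.** Each block $a\in[B]$ contains $q$ individuals $(a,i)$, each of mass $\gamma/(Bq)$. It has two types, $(a,\pm1)$. Draw independent uniform vectors $f_a\in\{\pm1\}^q$ and set $t^*(a,i)=(a,f_{ai})$.

Two more individuals $z_0,z_1$ each have mass $(1-\gamma)/2$. Each forms its own block and has its own type. If $k$ is odd, assign the unused type to the block of $z_0$.

**Groups.** Give the blocks binary codewords of length $m=\lceil8\ln k\rceil$ and pairwise distance at least $m/4$. Let $z_0$ have $0^m$ and $z_1$ have $1^m$. A greedy choice works, because a ball of radius $m/4$ has density at most $e^{-m/8}\le1/k$. Each codeword position splits $\mathcal X$ into two groups.

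Let $H$ be a $q\times q$ Hadamard matrix. Each row $j$ also gives two groups, namely $\{(a,i):H_{ji}=1\}\cup\{z_1\}$ and its complement. In total there are at most $2m+2q\le N$ groups.

Let $\tilde t\sim\tilde R(x)$, and take expectations over Nature, training, $x$ and $\tilde t$. Let $\psi$ be the $\pm1$ indicator of one of these splits. For any $w\in[-1,1]^k$ that depends only on Nature, the rule $(1+w)/2$ gives
$$\mathbb E[\psi(x)(w(t^*(x))-w(\tilde t))]\le4\varepsilon.\tag{1}$$

**Predictions stay in their block.** Fix a codeword position, and let $\psi$ and $w$ both read that bit of the block as a sign. By (1), the blocks of $x$ and $\tilde t$ differ in that position with probability at most $2\varepsilon$. Averaging over positions gives
$$\Pr[x\text{ and }\tilde t\text{ lie in different blocks}]\le8\varepsilon.\tag{2}$$

**Predictions within a block fall short.** Let $Q=H/\sqrt q$, which is orthogonal. Let $\sigma_a=\operatorname{clip}(Qf_a)$, where each coordinate is clipped to $[-1,1]$. Let $p_a\in[-1,1]^q$ have $i$-th entry equal to the predicted probability of $(a,1)$ minus that of $(a,-1)$ at the individual $(a,i)$.

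Apply (1) to row $j$, with $w(a,b)=b\sigma_{aj}$ and $w=0$ on the other types. Bound the contribution of predictions outside the block by (2), and average over $j$. This gives
$$\frac\gamma{B\sqrt q}\sum_a\frac1q\,\mathbb E\langle\sigma_a,Qf_a-Qp_a\rangle\le12\varepsilon.\tag{3}$$

Each coordinate $y$ of $Qf_a$ has $\mathbb Ey^2=1$ and $\mathbb Ey^4\le3$, so $\mathbb E|y|\ge1/\sqrt3$ by Hölder's inequality. Since $y\operatorname{clip}(y)\ge|y|-1/4$, we get $\mathbb E\langle\sigma_a,Qf_a\rangle\ge0.3q$.

Obtain $f_a'$ from $f_a$ by zeroing the sampled coordinates, and put $\sigma_a'=\operatorname{clip}(Qf_a')$. Given the sample and the learner's coins, $\sigma_a'$ is symmetric and $p_a$ is fixed. The expected number of sampled coordinates is at most $n\gamma/B\le q/100$. Clipping is a contraction, so
$$\mathbb E\langle\sigma_a,Qp_a\rangle=\mathbb E\langle\sigma_a-\sigma_a',Qp_a\rangle\le\sqrt q\;\mathbb E\|f_a-f_a'\|_2\le0.1q.$$
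The left side of (3) is therefore at least $\gamma/(5\sqrt q)$. ∎

## E When calibration contradicts accuracy of affine decisions

**Theorem E.1.** *Let $k$ be sufficiently large and let $k\le n\le k^2/\ln^{47}k$. There is a collection of $O(\log^2k)$ groups on which achieving $\mathrm{reg}\le\varepsilon$ for an undisclosed loss requires*
$$\varepsilon=\Omega\Big(\frac{\sqrt{k/n}}{\ln^{23}k}\Big).$$
*The same holds for achieving $\mathrm{dec}+\mathrm{cal}\le\varepsilon$ for an undisclosed rule. The distribution on individuals is uniform, and every group has mass at least $1/2$.*

On this same collection, Theorem C.1 and Claim B.4 give each of $\mathrm{dec}$ and $\mathrm{cal}$ alone with error $\tilde O(k/n)$. Proposition C.5 matches the lower bound up to logarithmic factors.

*Proof.* By Claim B.5, it suffices to treat $\mathrm{reg}$. Put
$$B=\lfloor k/2\rfloor,\qquad r=\lceil\ln B\rceil,\qquad d=\lceil4r\log_2k\rceil\ge4r^2.$$
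Let $J$ be the least integer such that $J\ge10^{10}d^{11}n/k$ and $M=d+J$ is odd. For large $k$, we have $J+1\le k^2$.

**Individuals and groups.** An individual consists of attributes $x_1,\dots,x_d\in\{\pm1\}$ and an identifier. Use enough identifiers that $|\mathcal X|\ge2n\sqrt B$. The groups are $\mathcal X$ and the $d$ sets $\{x_i=1\}$.

Choose sets $T_{d+1},\dots,T_M\subseteq[d]$ so that no nonempty subfamily of at most $2r$ sets has empty symmetric difference. A greedy choice works, since each step excludes at most $(J+1)^{2r-1}<2^d$ sets. Define $\varphi(x)\in\{\pm1\}^M$ by
$$\varphi_i(x)=x_i\quad(i\le d),\qquad\varphi_j(x)=\prod_{i\in T_j}x_i\quad(j>d).$$
The last $J$ coordinates are $2r$-wise independent uniform signs.

**Nature.** The types are pairs $(a,b)\in[B]\times\{\pm1\}$, with one unused type if $k$ is odd. Draw independent uniform vectors $f_a\in\{\pm1\}^M$. Also draw an independent uniform index $a(x)\in[B]$ for every individual. Set
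$$t^*(x)=\big(a(x),\ \operatorname{sign}\langle f_{a(x)},\varphi(x)\rangle\big).$$
Define scores $g_j(a,b)=bf_{aj}$, equal to zero on the unused type. By symmetry, every $x$ satisfies
$$\mathbb E_{f_a}[f_{aj}\operatorname{sign}\langle f_a,\varphi(x)\rangle]=\mu\varphi_j(x),\qquad\mu=\frac1M\mathbb E\Big|\sum_jf_{aj}\Big|\in\Big[\frac1{\sqrt{3M}},\frac1{\sqrt M}\Big].\tag{4}$$

Write $P_j(x)=\langle g_j,\tilde R(x)\rangle/\mu$ for the rescaled predicted scores, and put
$$\alpha=(4\varepsilon+2B^{-1/2})/\mu.$$
Below, expectations are over Nature, the sample, all coins, and a fresh individual $x$.

**Claim E.2.** *Fix a benchmark $h$, a vector $c\in\mathbb R^M$ with $\|c\|_1\le1$, and a threshold $|\tau|\le1/\mu$. Then*
$$\mathbb E\big[(\langle c,\varphi\rangle-\tau)\,(h-\mathbf 1[\langle c,P\rangle>\tau])\big]\le\alpha.$$

*Proof.* Let $w=\sum_jc_jg_j-\mu\tau$, which has values in $[-2,2]$. Take the loss $\ell(t,0)=1/2$ and $\ell(t,1)=1/2-w(t)/4$. It depends only on Nature, and its action function is $\hat h=\mathbf 1[\langle c,P\rangle>\tau]$. Hence $\mathbb E[w(t^*(x))(h-\hat h)]\le4\varepsilon$.

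Condition on all $f_a$, the sample, the coins and $x$. This fixes $h-\hat h$. If $x$ was not sampled, $a(x)$ is still uniform. So replacing $g_j(t^*(x))$ by
$$\frac1B\sum_af_{aj}\operatorname{sign}\langle f_a,\varphi(x)\rangle$$
changes $\mathbb E[g_j(t^*(x))(h-\hat h)]$ by at most $2n/|\mathcal X|\le B^{-1/2}$.

By (4), this average of independent signs is within $B^{-1/2}$ of $\mu\varphi_j(x)$ in expected absolute value. Sum over $j$ with weights $c_j$ and divide by $\mu$. ∎

Suppose, towards a contradiction, that $\alpha\le1/(8000d^6)$. Put $\zeta=1/(10d^2)$.

**Claim E.3** (Attribute scores are accurate). *For $i\le d$, we have $\Pr[|P_i-x_i|>\zeta]\le4\alpha/\zeta$.*

*Proof.* Apply Claim E.2 with $c=e_i$, the four thresholds $\tau=\pm1\pm\zeta$, and the benchmarks $h=\mathbf 1[x_i>\tau]$. All four integrands are nonnegative. Whenever $|P_i-x_i|>\zeta$, one of them equals $\zeta$. ∎

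**Claim E.4** (Parity scores move). *For $j>d$, we have $\Pr[|P_j|>\zeta]\ge1/(10d)$.*

*Proof.* Let $Y=\sum_{i\in T_j}x_i$. The parity $\varphi_j$ changes sign between consecutive values of $Y$. Thus
$$\varphi_j=\pm1+2\sum_\tau\pm\mathbf 1[Y>\tau],$$
where $\tau$ ranges over the at most $d$ midpoints between these values. Multiply by $\varphi_j$ and take expectations. Since $\mathbb E\varphi_j=0$, some midpoint $\tau$ and some sign $\sigma$ satisfy $\mathbb E[\sigma\varphi_j\mathbf 1[Y>\tau]]\le-1/(2d)$.

Put $W=Y+8d^2\sigma\varphi_j-\tau$. Since $1\le|Y-\tau|\le2d$, we have
$$|W|\le10d^2,\qquad\mathbb E[W\,\mathbf 1[Y>\tau]]\le2d-4d=-2d.$$
Let $\hat h=\mathbf 1[\sum_{i\in T_j}P_i+8d^2\sigma P_j>\tau]$. Apply Claim E.2 with $h=0$, after dividing these coefficients and $\tau$ by $9d^2$. It gives $\mathbb E[W\hat h]\ge-9d^2\alpha$.

If $|P_j|\le\zeta$ and $|P_i-x_i|\le\zeta$ for all $i\in T_j$, then $\hat h=\mathbf 1[Y>\tau]$, because $9d^2\zeta<1$. By Claim E.3,
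$$-9d^2\alpha\le-2d+10d^2\big(40d^3\alpha+\Pr[|P_j|>\zeta]\big).$$
Hence $\Pr[|P_j|>\zeta]\ge1/(5d)-41d^3\alpha\ge1/(10d)$. ∎

**Claim E.5** (Parity scores move in the right direction). *For $j>d$, we have $\mathbb E[\varphi_jP_j]\ge1/(4000d^5)$.*

*Proof.* For $0<\tau\le1/\mu$, define
$$A(\tau)=\mathbb E\big[\varphi_j\operatorname{sign}(P_j)\mathbf 1[|P_j|>\tau]\big],\qquad b(\tau)=\Pr[|P_j|>\tau].$$
Adding Claim E.2 for $c=e_j$ and $c=-e_j$, both with $h=0$, gives $A(\tau)\ge\tau b(\tau)-2\alpha$. Also $A(\tau)\ge-b(\tau)$. Together these imply $A(\tau)\ge-2\alpha/(1+\tau)$.

Since $|P_j|\le1/\mu$, we have $\mathbb E[\varphi_jP_j]=\int_0^{1/\mu}A(\tau)\,d\tau$. Use the first bound on $A$ below $\zeta$ and the last bound above $\zeta$. For large $k$, Claim E.4 gives
$$\mathbb E[\varphi_jP_j]\ge\frac{\zeta^2b(\zeta)}2-2\alpha\big(\zeta+\ln(1+1/\mu)\big)\ge\frac1{2000d^5}-2\alpha d\ge\frac1{4000d^5}.\qquad∎$$

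**Claim E.6** (The sample is too small). *Every learner satisfies*
$$\frac1J\sum_{j>d}\mathbb E[\varphi_jP_j]\le9\sqrt{\frac{dn}{kJ}}.$$

*Proof.* Let a prime denote restriction to the last $J$ coordinates. Put $\rho_a(x)=\tilde R(x)_{(a,1)}-\tilde R(x)_{(a,-1)}$, so that $\sum_a|\rho_a(x)|\le1$. Then
$$\mu\sum_{j>d}\varphi_j(x)P_j(x)=\sum_a\rho_a(x)\langle f_a',\varphi'(x)\rangle.$$
Given the sample, the pair $(x,\rho(x))$ is independent of the vectors $f_a$. With $m_a=\mathbb E[f_a'\mid\text{sample}]$, the expectation of the right side is therefore at most $\mathbb E\max_a|\langle m_a,\varphi'(x)\rangle|$.

By $2r$-wise independence and Khintchine's inequality, $\mathbb E_x\langle m_a,\varphi'(x)\rangle^{2r}\le(2r)^r\|m_a\|_2^{2r}$. Since $B^{1/r}\le e$, summing over $a$ gives
$$\mathbb E_x\max_a|\langle m_a,\varphi'(x)\rangle|\le\sqrt{2er}\,\max_a\|m_a\|_2.\tag{5}$$

Given the sample, $f_a$ is uniform on the vectors consistent with the examples of index $a$. Let $\delta_a$ be the density of this set in $\{\pm1\}^M$. The usual proof of the level-one inequality gives
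$$\|m_a\|_2^2\le\ln\mathbb E\big[e^{\langle m_a,f_a'\rangle}\mid\text{sample}\big]\le\ln(1/\delta_a)+\|m_a\|_2^2/2.$$

Let $n_a$ count the distinct sampled individuals of index $a$. The sampled individuals and their indices are independent of $f_a$. Given them, the expectation of $1/\delta_a$ is the number of attainable sign patterns, which is at most $2^{n_a}$. Also $\mathbb E2^{n_a}\le(1+1/B)^n\le e^{n/B}$. By Jensen's inequality,
$$\mathbb E\max_a\|m_a\|_2^2\le2\ln\sum_a\mathbb E[1/\delta_a]\le2(\ln B+n/B).\tag{6}$$

Finally, $r(\ln B+n/B)\le4r^2n/k\le dn/k$, and $\mu J\ge\sqrt{J/6}$. Combining these with (5) and (6) bounds the average by $\sqrt{24e\,dn/(kJ)}$. ∎

By the choice of $J$, the bound in Claim E.6 is at most $9\cdot10^{-5}d^{-5}$. This contradicts Claim E.5. Therefore
$$4\varepsilon+2B^{-1/2}>\frac\mu{8000d^6}=\Omega\Big(\frac{\sqrt{k/n}}{\ln^{23}k}\Big).$$
Since $n\le k^2/\ln^{47}k$, the term $2B^{-1/2}$ is of smaller order than the right side. ∎

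## F Deferred proofs

*Proof of Fact B.6(3).* Translate and shift so that $F$ has its minimum at the origin and $F(0)=0$. For $0<s<1$, convexity gives $F(su)\le sF(u)$. Hence $\int e^{-sF}\le s^{-d}\int e^{-F}$, which says that $\mathbb Ee^{(1-s)F}\le s^{-d}$. Jensen's inequality gives $(1-s)\mathbb EF\le-d\ln s$. Let $s\to1$. ∎

*Proof of Lemma C.2.* Let $\gamma$ range over $1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$. Every $z\in[0,2]$ satisfies
$$z\le\frac1n+\sum_\gamma\gamma\,\mathbf 1[z>\gamma],\qquad\sum_\gamma\gamma\,\mathbf 1[z>\gamma/2]\le4z.\tag{7}$$

Fix $\gamma$ and put $m=\lceil128\Lambda/\gamma^2\rceil$. Let $U_\gamma$ consist of the points of $U$ whose entries are multiples of $1/m$. Then
$$\ln|U_\gamma|=k\ln\binom{m+2N-1}m=O\big(k\Lambda\min\{\Lambda/\gamma^2,N\}\big).$$
For $u'\in U_\gamma$, put $A_i(u')=\mathbf 1[G_i(u')>3\gamma/4]$, and define
$$Y_\gamma=\max_{u'\in U_\gamma}\sum_{i\in I}\big(A_i(u')-2\,\mathbb EA_i(u')\big).$$
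A Bernoulli variable $A$ satisfies $\mathbb Ee^{A-2\mathbb EA}\le1$. By independence, $\mathbb EY_\gamma\le\ln\mathbb Ee^{Y_\gamma}\le\ln|U_\gamma|$.

Given $u\in U$, form a random $u'\in U_\gamma$ by replacing each $u_t$ with the empirical distribution of $m$ draws from it. Fix an example $i$. By Hoeffding's inequality, with probability at least $1-1/n$, all $k$ values $u(x_i,t)$ change by at most $\gamma/8$. In that case $G_i$ changes by at most $\gamma/4$. Thus
$$\mathbf 1[G_i(u)>\gamma]-\tfrac1n\le\mathbb E_{u'}A_i(u')\le\mathbf 1[G_i(u)>\gamma/2]+\tfrac1n.$$
It follows that, simultaneously for all $u$,
$$\sum_{i\in I}\mathbf 1[G_i(u)>\gamma]\le Y_\gamma+2|I|\Pr[G_1(u)>\gamma/2]+3.$$
Multiply by $\gamma$, sum, and apply (7). The expectation in the lemma is at most
$$7+\sum_\gamma\gamma\ln|U_\gamma|=O\Big(k\Lambda\sum_\gamma\min\{\Lambda/\gamma,N\gamma\}\Big)=O\big(k\sqrt N\Lambda^{3/2}\big).\qquad∎$$

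*Proof of Proposition C.5.* Let $\mathcal W$ be a finite set of tests $w:\mathcal X\times\Delta_k\to[-1,1]^k$, each continuous in its second argument. We first construct predictors $q_1,\dots,q_n$ whose uniform mixture passes these tests.

Run exponential weights on $\pm\mathcal W$, with gain $\langle w(x_s,q_s(x_s)),e_{t_s}-q_s(x_s)\rangle$ in round $s$. Let $\bar w_s$ be the weighted average test. By Brouwer's theorem, we can choose $q_s(x)$ to be a fixed point of $q\mapsto\operatorname{Proj}_{\Delta_k}(q+\bar w_s(x,q))$. Then
$$\langle\bar w_s(x,q_s(x)),e_t-q_s(x)\rangle\le0\quad\text{for every }t.$$
The regret bound for exponential weights and the Azuma–Hoeffding inequality give
$$\mathbb E\max_{w\in\mathcal W}\Big|\frac1n\sum_s\mathbb E_x\langle w(x,q_s(x)),e_{t^*(x)}-q_s(x)\rangle\Big|=O\Big(\sqrt{\frac{\ln(2|\mathcal W|)}n}\Big).\tag{8}$$

The final predictor draws a uniform $s\in[n]$ and a uniform $\xi\in[0,1]^k$. With $q=q_s(x)$, it reports $(1-\frac1n)q+\frac1nz$. Here $z\in\Delta_k$ has entries $z_t=(1+\xi_t-\bar\xi)/k$, and a bar denotes the average coordinate.

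Every rule is a constant plus a multiple in $[0,1]$ of a rule with minimum $0$ and maximum $1$. Both errors scale by this multiple, so it suffices to treat such normalized rules. A normalized $g$ has a coordinate with $|g(t)-\bar g|\ge1/2$. So, given $q$, the reported acceptance probability has density at most $2kn$.

Let $F_{g,\tau}(q)$ be the probability that this acceptance probability exceeds $\tau\in[0,1]$. Other thresholds give no further tests. By the density bound, $F_{g,\tau}$ is continuous in $q$, and
$$|F_{g,\tau}(q)-F_{g',\tau'}(q)|\le2kn\big(\|g-g'\|_\infty+|\tau-\tau'|\big).$$

Take $\mathcal W$ to consist of the tests $\mathbf 1_S(x)\,g$ and $F_{g,\tau}(q)\,g$, with normalized $g$ and $\tau$ on a grid of mesh $1/(kn^2)$. Then $\ln|\mathcal W|=O(k\ln(kn)+\ln N)$. Rounding to the grid, and replacing the report by $q$ in the residual, change each error by $O(1/n)$. So (8) proves the first bound, and Claim B.5 extends it to $\mathrm{reg}$.

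If the rule is known, keep only the tests for that rule. For $\mathrm{dec}$ alone, keep only its $N$ group tests. ∎
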